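# Limits of Iterative Set Decoding of Linear Codes over the $q$-ary Partial Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $q$-ary partial erasure channel (QPEC) of Cohen and Cassuto replaces a symbol, with probability $\varepsilon$, by a random set of $M$ symbols containing it. Its iterative decoder passes sets and generalizes the peeling decoder, which achieves capacity on the erasure channel. We prove that on partial erasures this decoder is bounded away from capacity for *every* linear code, even when all dual codewords are used as checks. The result assumes that the field characteristic does not divide $M$ and that the Tanner graph has no punctured nodes. It covers $q/2<M<q$ in every field. In all sufficiently large fields it also covers each fixed $M$, every $M\ge\sqrt q\ln^3q$, and further polynomial ranges. No assumption is made on cycles, edge labels, degrees or the number of iterations. In the other direction, we show that spatially coupled LDPC codes under the same decoder lose less than one nat per parity check on the QPEC, for all $q$ and $M$. One ensemble serves all additive set channels with a given mean log-cardinality.

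## I. Introduction

A multi-level memory cell is read by a sequence of measurements, and a read that stops early leaves several candidates for the stored level. Cohen and Cassuto [1] modeled this by the QPEC. They proposed a decoder for GF($q$) low-density parity-check (LDPC) codes that takes sumsets at check nodes and intersections at variable nodes. They approximated its density evolution and optimized degree distributions numerically. This leaves open whether better codes can bring the decoder to capacity.

For full erasures they can [2]. Moreover, with enough redundant checks, iterative erasure decoding of any linear code is maximum-likelihood (ML) decoding [3]. The set decoder also achieves capacity for certain parameters of the multi-bit channel, whose outputs are cosets of subgroups [4]. Other results use different decoders: multistage decoding in [5], and belief propagation on spatially coupled codes over GF($q$) in [6].

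The classical converse methods do not settle the question. Gallager's entropy bound [7], [8] gives a gap that vanishes as the check degrees grow. Matching conditions [9] rest on density evolution, so they do not apply to graphs with many short cycles or redundant checks. For linear-programming decoding, the effect of redundant checks was analyzed for particular LDPC families in [10].

In this work we prove a converse for all linear codes and all their parity-check matrices, under the conditions on $(q,M)$ in Theorem 1. The characteristic must not divide $M$, and $M$ must lie in one of three ranges. These include all six parameter pairs in Table I of [1]. The gap depends only on the channel. We complement it by a construction, valid for all $q$ and $M$, whose relative excess redundancy is $O(1/\ln q)$. The construction also applies to structured output sets, a direction proposed in [1].

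The converse starts from Gallager's observation that a biased syndrome symbol wastes redundancy. Here the decoder chooses its checks adaptively, and cycles can correlate the symbols of a check so that its syndrome is unbiased. We show that a check which is both unbiased and usable can involve only few previously unused symbols, unless their channel sets have an exceptionally small sumset. A counting lemma shows that even the entire dual code contains too few such exceptions.

Section II gives the model and the main results. Section III develops the entropy argument, and Section IV completes the converse. Section V presents the code design, and Section VI concludes. The sumset estimates are proved in the appendices.

## II. The Channel and the Set Decoder

### A. Channel model

Let $\mathbb F=\mathrm{GF}(q)$ have characteristic $p$. On input $x_v$, the QPEC outputs $S_v=\{x_v\}$ with probability $1-\varepsilon$. Otherwise $S_v$ is a uniformly random $M$-subset of $\mathbb F$ containing $x_v$. The capacity is $1-\varepsilon\log_qM$ [1]. Put
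$$\ell=\log_Mq .$$
A capacity-achieving code resolves $\ell$ partial erasures per redundant symbol.

### B. Set decoding with all checks

Let $\mathcal C\subseteq\mathbb F^n$ be a linear code of rate $R=\dim\mathcal C/n$. A Tanner graph for $\mathcal C$ has one variable node per transmitted symbol, and its checks are arbitrary dual codewords. In the decoder of [1], a check sends each neighbor the values compatible with the sets received from its other neighbors. A variable sends the intersection of $S_v$ with the sets received from its other checks.

The *complete set decoder* starts from $T_v=S_v$. For every $h\in\mathcal C^\perp$ and every $u$ with $h_u\neq0$, it repeatedly applies
$$T_u\leftarrow T_u\cap h_u^{-1}\Big(s_h-\sum_{v\ne u}h_vT_v\Big),\tag{1}$$
where the sum is a sumset and $s_h=h\cdot x=0$.

The rule is monotone, so the final sets do not depend on the order of updates. They contain the transmitted symbols. By induction on the iteration number, every message to or from $v$, on any Tanner graph for $\mathcal C$, contains the final $T_v$. Thus the complete decoder is at least as strong as message passing on any such graph.

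A symbol is *unresolved* if its final set is not a singleton. Let $P_e$ be the expected fraction of unresolved symbols under the complete decoder.

### C. Main results

**Theorem 1** *(Converse for all linear codes).* There are functions $q_0,q_1$ with the following property. Suppose that $2\le M<q$, that $p\nmid M$, and that one of these conditions holds:

- (a) $M>q/2$;
- (b) $q\ge q_0(M)$;
- (c) for some integer $k\ge2$, we have $q\ge q_1(k)$ and $q^{1/k}\ln^3q\le M\le(q/2)^{1/(k-1)}$.

Then there are $\delta>0$ and $C<\infty$, depending only on $q$ and $M$, such that for every $\varepsilon$ and every linear code of length $n$,
$$1-R\ \ge\ (1+\delta)\,\varepsilon\log_qM-C\Big(P_e+\frac1n\Big).$$

In a prime field, $p\nmid M$ is automatic. Conditions (a) and (c) together include every $M$ with $\sqrt q\ln^3q\le M<q$ when $q$ is large.

**Example 1.** The hypothesis $p\nmid M$ cannot simply be removed. Let $q$ be even and $M=2$, and write $S_v=\{x_v,x_v+a_v\}$ at the partial erasures. The compatible codewords correspond to the binary solutions $b$ of the equations $\sum_vb_v\operatorname{Tr}(h_va_v)=0$, $h\in\mathcal C^\perp$. If these force $b_u=0$, then some $h$ has $\operatorname{Tr}(h_va_v)=1$ exactly at $v=u$, and (1) resolves $u$. So the complete decoder is ML in this case.

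An *additive set channel* outputs $x_v+Z_v$, where the $Z_v$ are independent copies of a random set $Z\ni0$. Define
$$\kappa_q=\frac{q\ln q}{q-1}-1\ >\ \ln q-1 .$$

**Theorem 2** *(Less than one nat per check).* For every $q$ and all $R,\gamma\in(0,1)$, there is a sequence of LDPC ensembles of rate at least $R$, with $O(n)$ expected edges, that has the following property. On every additive set channel with
$$\mathbb E\ln|Z|\le(1-\gamma)(1-R)\kappa_q,$$
the ensemble-average block failure probability of the decoder of [1] tends to zero.

For the QPEC, $\mathbb E\ln|Z|=\varepsilon\ln M$. Under the conditions of Theorem 1, the least redundancy that allows reliable set decoding therefore lies between $1+\delta$ and $\ln q/\kappa_q$ times the Shannon redundancy.

## III. Entropy Analysis of the Decoder

### A. Decoding by queries

Fix the set of partially erased positions, and let $N$ be its size. Let $V\subseteq\mathbb F^N$ be the restriction of $\mathcal C^\perp$ to these positions, and put $m=\dim V\le(1-R)n$. Let $U$ be the number of unresolved symbols. Theorem 1 follows by averaging, once we prove
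$$m\ell\ge(1+\delta)N-C'(\mathbb EU+1)\tag{2}$$
with constants depending only on $q$ and $M$.

The value of $U$ depends only on the sets $S_v-x_v$. We may therefore replace the codeword by a uniformly random vector $X\in\mathbb F^N$, and give the decoder access to $s_h=h\cdot X$ for $h\in V$. The $S_v$ are then independent uniform $M$-sets. Given these sets, the $X_v$ are independent and uniform on $S_v$.

Call $h\in V$ *active* if, for some $u$ in its support,
$$\sum_{v\ne u}h_vT_v\ne\mathbb F.\tag{3}$$
An inactive check changes no set, whatever its syndrome.

We run the decoder in the following order. First apply (1), until nothing changes, using only checks in the span of those already queried. Then *query* the value $s_h$ of the first active check outside that span, and repeat. When no such check remains, the sets are the final sets of the complete decoder. There are at most $m$ queries, and each is determined by the channel sets and the earlier answers.

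A position is *fresh* if it lies in the support of no earlier query, and *old* otherwise. A fresh position has $T_v=S_v$. For a query $h$, let $D$ be the set of fresh positions in its support, and put
$$A=\sum_{v\in D}h_vS_v,\qquad W=\sum_{v\notin D}h_vT_v .$$
We call these its *fresh sumset* and *old sumset*.

### B. Biased queries

A sum of complex $p$-th roots of unity vanishes only if all $p$ roots occur equally often. Since $p\nmid M$,
$$\theta:=\min_{|S|=M,\ \chi}\ \frac1M\Big|\sum_{s\in S}\chi(s)\Big|>0,$$
where $\chi$ ranges over the additive characters of $\mathbb F$.

Fix an integer $K'$. Call a query *biased* if $|D|\le K'$ and $W\ne\mathbb F$. Let $L$ be the number of biased queries.

**Lemma 3** *(Entropy loss).* With $\Delta=\theta^{2K'}/(2q^2)$,
$$m\ln q\ \ge\ (N-\mathbb EU)\ln M+\Delta\,\mathbb EL.\tag{4}$$

*Proof.* Condition on the channel sets and the answers preceding a query. These answers involve only old positions. Hence the fresh $X_v$ remain uniform on $S_v$, and independent of each other and of the old symbols.

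Suppose the query is biased. Then $Y=\sum_{v\notin D}h_vX_v$ omits a field element. By Fourier inversion, $|\mathbb E\chi(Y)|\ge1/q$ for some nontrivial $\chi$. Consequently $|\mathbb E\chi(s_h)|\ge\theta^{K'}/q$. By Pinsker's inequality, the answer has conditional entropy at most $\ln q-\Delta$.

By the chain rule, the answers have total entropy at most $m\ln q-\Delta\mathbb EL$ given the channel sets. Given the answers as well, $X$ lies in $\prod_vT_v$, so its remaining entropy is at most $\mathbb EU\ln M$. The two entropies sum to $N\ln M$. ∎

**Example 2.** Let $q=3$, and let two fresh symbols have sets $\{0,1\}$. Their sum has distribution $(1/4,1/2,1/4)$. This query uses a ternary redundant symbol and supplies only $1.5$ bits.

### C. The case $M>q/2$

Take $K'=2$. Two sets of size greater than $q/2$ have sumset $\mathbb F$. By (3), a query therefore has at most one fresh position other than $u$. If it has two fresh positions, one of them is $u$. Then (3) gives $W\ne\mathbb F$, so the query is biased.

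Every resolved position occurs in some query. Hence $N-U\le m+L$, and (4) yields
$$m\ge(N-\mathbb EU)\,\frac{\ln M+\Delta}{\ln q+\Delta}.$$
The fraction exceeds $\log_qM$ because $M<q$. This proves Theorem 1(a).

## IV. Counting Fresh Symbols

For smaller $M$, we must show that queries with $W=\mathbb F$ cannot introduce an average of $\ell$ fresh positions each.

### A. Universal sumsets

Following the terminology of [11], call a subset of $\mathbb F$ *universal* if it contains a translate of every set of at most $M$ elements. A sumset is universal whenever one of its partial sums is.

**Lemma 4** *(Universal sumsets).*

1. If the fresh sumset of a query is universal, then $W\neq\mathbb F$.
2. The sum of $q-1$ universal sets is $\mathbb F$.

*Proof.* Take $u$ as in (3). If $u$ is fresh, then $W$ is a partial sum of (3). Otherwise write $W=W'+h_uT_u$. Since $|T_u|\le M$, the set $W$ lies in a translate of $W'+A$, which is the proper subset in (3).

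For the second claim, a universal set $A$ has $A-A=\mathbb F$. If $|Y+A|=|Y|$ for a nonempty set $Y$, then $Y$ is invariant under $A-A$, so $Y=\mathbb F$. Thus each summand increases the cardinality until it reaches $q$. ∎

Given an integer $K$, call a collection of $j$ sets *poor* if

- its sum is not universal, or
- $j>K$ and some $j-1$ of its sets have a sum different from $\mathbb F$.

The next lemma says that poor collections become rare strictly below $\ell$ positions per dimension.

**Lemma 5** *(Poor collections are rare).* Assume $p\nmid M$ and condition (b) or (c) of Theorem 1. There are $c\in(0,1)$, $\sigma>0$ and $K$, depending only on $q,M$, with
$$\sigma c\ge\frac{48}{\ell}\ln(4\ell),\tag{5}$$
such that the following holds. Let $V'\subseteq\mathbb F^j$ be a subspace of dimension $r\ge1$, where $j>(1-c)\ell r$. Let $S_1,\dots,S_j$ be independent uniform $M$-sets. Then the probability that $(h_vS_v)_{v\le j}$ is poor for some $h\in V'$ without zero entries is at most $e^{-\sigma j}$.

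The proof is given in Appendices A and B.

### B. Triangular partitions

The decoder sees the channel sets before choosing its checks, so it could seek out poor collections. We now bound its freedom to do so.

Let $I$ be an information set of $V$, with systematic basis $(g^i)_{i\in I}$. Form a bipartite graph on the support of $V$ by joining $i\in I$ to $v\notin I$ when $g^i_v\ne0$.

A *triangular partition* consists of such an $I$ and a partition of the support into blocks, subject to two conditions:

- Each block meets $I$ and induces a connected subgraph.
- The blocks can be given distinct numbers so that every edge $(i,v)$ satisfies $\lambda(v)\le\lambda(i)$, where $\lambda$ denotes the block number.

The *local code* of a block $B$ is $V_B=\operatorname{span}\{g^i|_B:i\in B\cap I\}$. Its dimension is $r(B)=|B\cap I|$, and these dimensions sum to $m$.

**Lemma 6** *(Number of triangular partitions).* The space $V$ has at most $\binom{2N}{m}^3$ triangular partitions.

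*Proof.* Choose a spanning tree in each block. We claim that $I$ and the degree sequence of the resulting forest determine the partition. The argument parallels the familiar proof that an acyclic orientation is determined by its out-degrees.

Suppose two partitions with the same $I$ have forests $\Phi,\Phi'$ with the same degrees. Let $\lambda$ number the blocks of the first. Then
$$\sum_{(i,v)\in\Phi'}(\lambda(i)-\lambda(v))=\sum_{(i,v)\in\Phi}(\lambda(i)-\lambda(v))=0.$$
Every term on the left is nonnegative. Hence each edge of $\Phi'$ lies inside a block of the first partition. By symmetry, the partitions coincide.

Let $N'\le N$ be the size of the support. There are at most $\binom{N'}m$ choices of $I$. The degrees in $I$ sum to at most $N'$, giving at most $\binom{N'+m}m$ choices. The other $N'-m$ degrees are positive and sum to at most $N'$, giving at most $\binom{N'}m$ choices. ∎

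**Lemma 7** *(Queries give a triangular partition).* For every run of the decoder there is a triangular partition with the following property. The fresh set $D$ of each query $h$ is a union of blocks, and $h|_B\in V_B$ for each block $B\subseteq D$.

*Proof.* Let $D_1,\dots,D_s$ be the nonempty fresh sets in order. Let $D_{s+1}$ be the rest of the support of $V$, and put $F_t=D_t\cup\dots\cup D_{s+1}$. Working backwards from $D_{s+1}$, choose $I$ so that $I\cap F_t$ is an information set of $V|_{F_t}$ for every $t$.

If $i\in I\cap D_t$, then $g^i$ vanishes on $I\cap F_{t+1}$, and hence on $F_{t+1}$. So no edge from $i$ leads to a later $D_{t'}$.

The query $h$ with fresh set $D_t$ also vanishes on $F_{t+1}$. Expanding it in the systematic basis gives
$$h|_{D_t}=\sum_{i\in I\cap D_t}h_i\,g^i|_{D_t}.\tag{6}$$

Split each $D_t$ into connected components, and number the components in an order consistent with $t$. Each component meets $I$. For $t\le s$ this follows from (6), since $h$ has no zero on $D_t$. For $t=s+1$, it follows because only the vectors $g^i$ with $i\in D_{s+1}$ can be nonzero there. Restricting (6) to a component gives $h|_B\in V_B$. ∎

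### C. Proof of Theorem 1(b) and (c)

Take $c,\sigma,K$ from Lemma 5, and put $K'=\lceil8qK/c\rceil$. We may assume
$$m\ell\le(1+c/8)N,\tag{7}$$
since otherwise (2) holds for every $\delta\le c/8$.

Call a block $B$ *heavy* if $|B|>(1-c)\ell\,r(B)$. Call it *poor* if $(h_vS_v)_{v\in B}$ is poor for some $h\in V_B$ without zero entries.

The family of triangular partitions depends only on $V$. In a fixed partition there are at most $m$ blocks, and they are poor independently. By Lemmas 5 and 6, the probability that some triangular partition has at least $cN/4$ positions in heavy poor blocks is at most
$$2^m\binom{2N}m^3e^{-\sigma cN/4}\le\exp\Big(\frac{6N}\ell\ln(4\ell)-\frac{\sigma cN}4\Big)\le e^{-\sigma cN/8}.\tag{8}$$
Here we used $m\le2N/\ell$ and (5).

Suppose this event does not occur, and take the partition of Lemma 7. Every position belongs to at least one of five classes.

1. *Positions in no query.* They are unresolved, so there are at most $U$.
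2. *Positions in blocks that are not heavy.* By (7), there are at most $(1-c)\ell m\le(1-7c/8)N$.
3. *Positions in heavy poor blocks.* There are at most $cN/4$.
4. *Positions in non-poor blocks of queries with $|D|\le K'$.* Such a block has a universal sum. By Lemma 4 the query is biased, so there are at most $K'L$ such positions.
5. *Positions in non-poor blocks of queries with $|D|>K'$.* There are at most $cN/8$, as follows.

By (3), deleting a suitable position from any block of a query leaves a sum different from $\mathbb F$. A non-poor block therefore has at most $K$ positions. Its sum is universal, so (3) and Lemma 4 allow at most $q$ such blocks in one query. In a query with $|D|>K'$, they contain at most $qK\le c|D|/8$ positions. The fresh sets are disjoint, which proves the bound for class 5.

Adding the five bounds gives $K'L+U\ge cN/2$. By (8),
$$K'\,\mathbb EL+\mathbb EU\ge\frac{cN}2\big(1-e^{-\sigma cN/8}\big)\ge\frac{cN}2-\frac4\sigma .$$
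Substitution in (4) proves (2) with
$$\delta=\min\Big\{\frac c8,\ \frac{c\Delta}{2K'\ln M}\Big\}.\qquad∎$$

## V. Code Design using Spatial Coupling

We now prove Theorem 2. We use spatial coupling [12] and the summation argument behind the potential-function method [13], [14]. A differential inequality takes the place of an exact potential.

### A. The ensemble and a cardinality bound

Fix parameters $\rho,d,w,\Lambda$. Place $n_0$ variables at each position $1,\dots,\Lambda$, and $\lceil\rho n_0\rceil$ checks at each position $1,\dots,\Lambda+w-1$. When $0\le j-i<w$, join each variable at $i$ to each check at $j$ independently with probability $d/(w\rho n_0)$. Edge labels are independent and uniform on $\mathbb F\setminus\{0\}$.

As $n_0\to\infty$, neighborhoods converge to a Poisson tree. Away from the boundary, the mean variable degree is $d$ and the mean check degree is $\alpha=d/\rho$. Assume that the zero codeword is sent.

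Attach a number $y$ to each variable message and a number $\beta$ to each check message. Start from $\beta=1$ and use
$$y=\ln\Big(1+(|Z|-1)\prod\beta'\Big),\qquad \beta=g\Big(\sum y'\Big),\qquad g(s)=\min\Big\{1,\frac{e^s-1}{q-1}\Big\},\tag{9}$$
where the product and sum run over the other incoming edges. This is a counterpart for sets of the Bhattacharyya-type recursions in [15].

Condition on the tree and the cardinalities $|Z_v|$. Then a variable message has expected cardinality at most $e^y$, and a check message contains any given nonzero element with probability at most $\beta$. Both claims follow by induction. Incoming messages are independent, a sumset has at most the product of the cardinalities, and the outgoing label makes all nonzero elements equally likely.

Extend the chain infinitely to the right, and put $y=0$ at positions $i\le0$. This can only increase the numbers in (9). The updates are continuous and monotone. In stochastic order, their laws decrease with the iteration and increase with the position. They therefore converge to a fixed point, with laws $\mathsf x_i$ for $y$ and $\mathsf c_j$ for $\beta$. These have limits $\mathsf x_\infty,\mathsf c_\infty$ as the position tends to infinity.

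### B. The coupled fixed point

**Lemma 8** *(Small fixed point).* Let $H<\rho\kappa_q$ and $\eta>0$. There are $d,w$, depending only on $q,\rho,H,\eta$, such that $\mathsf x_\infty$ has mean less than $\eta$ whenever $\mathbb E\ln|Z|\le H$.

*Proof.* Define
$$\Pi(y,\beta)=y-\ln\big(1+(e^y-1)\beta\big),\qquad \Psi(s)=\int_0^s(1-g(t))\,dt .$$
Then $0\le\Pi\le\ln q$ and $\Pi(y,1)=0$. Also $\Psi(s)=\kappa_q$ for $s\ge\ln q$.

One additional incoming $\beta$ changes a variable's value from $y$ to $y-\Pi(y,\beta)$. At a check we have
$$\partial_y\Pi(y,g(s))\ge1-\min\{1,e^yg(s)\}\ge1-g(s+y)=\Psi'(s+y).\tag{10}$$

Extend $\Pi$ bilinearly to signed measures. The incoming laws at a check and at a variable are
$$\bar{\mathsf x}_j=\frac1w\sum_{t=0}^{w-1}\mathsf x_{j-t},\qquad \bar{\mathsf c}_i=\frac1w\sum_{t=0}^{w-1}\mathsf c_{i+t}.$$
Rearranging nonnegative terms and summing by parts gives
$$\sum_j\Pi(\bar{\mathsf x}_j-\bar{\mathsf x}_{j-1},\mathsf c_j)=\Pi(\mathsf x_\infty,\mathsf c_\infty)+\sum_{i\ge1}\Pi(\mathsf x_i,\bar{\mathsf c}_i-\bar{\mathsf c}_{i+1}).\tag{11}$$

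Let $G(\mathsf x)=\mathbb E\Psi(s)$, where $s$ is the sum of a Poisson($\alpha$) number of samples from $\mathsf x$. Along the segment from $\bar{\mathsf x}_{j-1}$ to $\bar{\mathsf x}_j$, the derivative of $G$ is
$$\alpha\int\mathbb E\Psi(s+y)\,(\bar{\mathsf x}_j-\bar{\mathsf x}_{j-1})(dy)\ \le\ \alpha\,\Pi(\bar{\mathsf x}_j-\bar{\mathsf x}_{j-1},\mathsf c').$$
Here $\mathsf c'$ is the check output law at that point of the segment. The inequality uses (10) and stochastic order.

Let $F(\mathsf c)\in[0,H]$ be the mean variable output when the incoming law is $\mathsf c$. Along the segment from $\bar{\mathsf c}_i$ to $\bar{\mathsf c}_{i+1}$, its derivative equals $d\,\Pi(\mathsf x',\bar{\mathsf c}_i-\bar{\mathsf c}_{i+1})$, where $\mathsf x'$ is the corresponding output law.

Consecutive averaged laws differ by at most $1/w$ in total variation. Hence $\mathsf c'$ is within $\alpha/w$ of $\mathsf c_j$, and $\mathsf x'$ is within $d/w$ of $\mathsf x_i$. The function $\Pi$ is $q$-Lipschitz in each argument. Its integral against a difference of ordered laws is therefore at most $q$ times their difference of means, in absolute value. These differences telescope. So replacing $\mathsf c',\mathsf x'$ by $\mathsf c_j,\mathsf x_i$ costs $O(d^2/w)$ over all segments, with a constant depending only on $q,\rho$.

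Integrating along the segments and using (11), we obtain
$$\rho\,G(\mathsf x_\infty)\le H+d\,\Pi(\mathsf x_\infty,\mathsf c_\infty)+O(d^2/w).\tag{12}$$

Suppose $\mathsf x_\infty$ has mean at least $\eta$. Since $1-e^{-y}\ge y/q$ on $[0,\ln q]$, the corresponding sum $s$ satisfies
$$\Pr(s<\ln q)\le q\,\mathbb Ee^{-s}\le qe^{-\alpha\eta/q}=:\tau .$$
Then (12) gives $\rho\kappa_q(1-\tau)\le H+d\tau\ln q+O(d^2/w)$. This is false if first $d$ and then $w$ are chosen large enough. ∎

### C. Proof of Theorem 2

Put $\rho=(1-\gamma/2)(1-R)$ and $H=(1-\gamma)(1-R)\kappa_q$.

We use a standard fact about expanders [16]. For some $\eta'>0$ and all large $n$, there is a bipartite graph with $n$ variables, at most $\gamma(1-R)n/4$ checks and $O(n)$ edges, in which every nonempty set of at most $\eta'n$ variables has a check meeting it exactly once. Append these checks to the coupled graph. They resolve any set of at most $\eta'n$ remaining symbols by ordinary erasure decoding.

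Apply Lemma 8 with $\eta=\eta'/(2q)$. Choose $\Lambda$ large enough that the total number of checks is at most $(1-R)n$ for large $n$.

Because the degrees are Poisson, a variable's decision set has the same law as its outgoing message. On the tree, its probability of being unresolved is at most $\mathbb E(e^y-1)\le q\,\mathbb Ey$. After finitely many iterations this is below $\eta'/2$ at every position of the finite chain.

Two random neighborhoods of bounded depth converge jointly to independent trees. Hence the unresolved fraction converges in probability to its tree value. With probability tending to one it is below $\eta'$, and the appended checks finish the decoding. ∎

## VI. Conclusion

For the parameters of Theorem 1, the gap to capacity is a property of the set decoder itself. No choice of linear code, labels, cycles or redundant checks removes it. Theorem 2 shows that suitable LDPC codes keep the loss below one nat per check.

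The converse is not a complete classification. It does not cover $p\mid M$, values of $M$ outside the three ranges, or graphs with punctured nodes. Its constant $\delta$ is also much smaller than the upper bound from Theorem 2. These cases, and the exact size of the gap, are not resolved here.

## Appendix A: Proof of Lemma 5 under Condition (b)

In both appendices, we replace each $S_v$ by the set of $M$ independent uniform samples. This set can be coupled to lie inside a uniform $M$-set, and shrinking the sets keeps a collection poor. Multiplication by $h_v\neq0$ preserves the law of the samples. Scaling $h$ does not affect poorness, so it suffices to consider at most $2q^{r-1}$ vectors $h$.

Put
$$\eta=M^{-2M},\qquad c=\frac{\eta}{4M\ln M},\qquad\sigma=\frac\eta4 .$$
Then (5) holds for large $q$. The assumption $j>(1-c)\ell r$ gives $j>\ell/2$ and $q^r/M^j\le M^{2cj}$. Consequently
$$q^{r-1}(q/M^j)^d\le e^{\eta j/2}\qquad(1\le d\le M).\tag{13}$$

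We follow the two-stage covering argument of Erdős and Rényi [17], applied in the group $\Gamma=\mathbb F^M/\{(x,\dots,x):x\in\mathbb F\}$. Let $A_i=S_1+\dots+S_i$. Let $\beta_i$ be the fraction of $\Gamma$ outside the image of the Cartesian power $A_i^M$. If $\beta_j=0$, then $A_j$ is universal.

*Step 1: covering most of $\Gamma$.* The characters of $\Gamma$ are indexed by vectors $u\in\mathbb F^M$ with $\sum_lu_l=0$. Generate a point of $A_i^M$ by choosing, independently for each coordinate, one sample from each summand. Parseval's identity for its image in $\Gamma$, averaged over the samples, gives
$$\mathbb E\beta_i\le\sum_{u\ne0}\pi(u)^i,\qquad \pi(u)=\Pr\Big(\sum_lu_le_{f(l)}=\sum_lu_le_{f'(l)}\Big).$$
Here $f,f'$ are independent uniform maps from $\{1,\dots,M\}$ to itself, and $e_1,\dots,e_M$ are the unit vectors of $\mathbb F^M$.

Choose a maximal index set $J$ on which the entries of $u$ have distinct subset sums, and put $d=|J|$. Every other entry is a $\{0,\pm1\}$-combination of these. Hence $O_M(q^d)$ vectors $u$ have a given $d$. Since $u\ne0$ has sum zero, we have $1\le d<M$, and some entry outside $J$ is nonzero.

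The vector $\sum_{l\in J}u_le_{f(l)}$ determines $f|_J$, so it is uniform on a set $\Sigma$ of size $M^d$. The law of the full sum is a mixture of translates of this uniform law. Thus $\pi(u)\le M^{-d}$, with equality only if all the translates coincide.

In the case of equality, the nonzero entry outside $J$ would give $\Sigma$ a nonzero period. That would force $p\mid M^d$, contrary to the hypothesis. Since $\pi(u)$ is an integer multiple of $M^{-2M}$, we conclude that $\pi(u)\le(1-\eta)M^{-d}$. Therefore
$$\mathbb E\beta_i=O_M(\phi(i)),\qquad \phi(i)=(1-\eta)^i\max_{1\le d<M}(q/M^i)^d.\tag{14}$$

*Step 2: covering the rest.* Put $\zeta=M^{-M}$, so that $\phi(i+1)\ge\zeta\phi(i)$. The image of $S_{i+1}^M$ contains zero and a uniform element of $\Gamma$. Hence $\beta_{i+1}\le\beta_i$ and
$$\mathbb E[\beta_{i+1}\mid S_1,\dots,S_i]\le\beta_i^2 .$$

Let $\tau$ be the first $i$ with $\beta_i\le(\zeta/2)^2$. By Markov's inequality, each later step achieves $\beta_{i+1}\le\beta_i^{3/2}$, except with conditional probability at most $\zeta/2$. After $t_0=O_M(\ln\ln q)$ successful steps, the uncovered fraction is below $1/|\Gamma|$ and hence zero. So it is still positive $t$ steps after $\tau$ with conditional probability at most
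$$2^t(\zeta/2)^{t-t_0}=(2/\zeta)^{t_0}\zeta^t.$$

By (14), $\Pr(\tau>i)=O_M(\phi(i))$. Summing over the values of $\tau$ gives
$$\Pr(\beta_j>0)\le(j+1)(\ln q)^{O_M(1)}\phi(j).$$
By (13), the probability that some $h$ gives a non-universal sum is at most
$$2(j+1)(\ln q)^{O_M(1)}e^{-\eta j/2}.$$
Since $j>\ell/2$, this is at most $\frac12e^{-\sigma j}$ for $q\ge q_0(M)$.

*Step 3: long sums that omit an element.* For a nontrivial character $\chi$, let $\widehat S(\chi)$ be its average over the $M$ samples. Orthogonality gives
$$\mathbb E|\widehat S(\chi)|^4=\begin{cases}(2M-1)/M^3,&p\text{ odd},\\(3M-2)/M^3,&p=2.\end{cases}$$
Both values are at most $7/(9M)$, since $M\ge3$ when $p=2$.

If a sum of $j-1$ sets omits an element, then the product of their $|\widehat S(\chi)|$ is at least $1/q$ for some nontrivial $\chi$. This has probability at most $q^5(7/(9M))^{j-1}$. Summing over $h$ and the deleted set, and using (13), gives the bound
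$$3Mjq^4(7/9)^je^{\eta j/2}.$$
As $\eta\le1/16$, this is at most $\frac12e^{-\sigma j}$ for all $j>K$, if $K=K(q,M)$ is large enough. Together with Step 2, this proves the lemma. ∎

## Appendix B: Proof of Lemma 5 under Condition (c)

Put
$$c=1-\frac{k-1}{\ell},\qquad\sigma=\frac{\ln^2q}{4k},\qquad K=k .$$
Since $M^{k-1}\le q/2$, we have $c\ge\ln2/\ln q$. Thus $\sigma c\to\infty$, and (5) holds for large $q$. The assumption on $j$ reads $j>(k-1)r$, so $j\ge k$ and $r<j$.

Consider $k$ of the sets. From the samples of each, form $t=\lceil\ln^2q\rceil$ disjoint batches of size $M'=\lfloor M/t\rfloor$. For large $q$, the lower bound on $M$ gives $(M')^k\ge2q$.

For one batch index, the $(M')^k$ sums are uniform and pairwise independent. By Chebyshev's inequality, they miss a given element with probability at most $1/2$. Different batch indices are independent. Hence the sum of the $k$ sets differs from $\mathbb F$ with probability at most $q2^{-t}$.

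In a poor collection, some $\max\{k,j-1\}$ sets have a sum different from $\mathbb F$. They contain at least $j/(2k)$ disjoint groups of $k$ sets, and every group has a sum different from $\mathbb F$. The required probability is therefore at most
$$q^j\,j\,(q2^{-t})^{j/(2k)}\le e^{-\sigma j}$$
for $q\ge q_1(k)$. ∎
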